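\documentclass[singlecolumn]{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Es}{\mathbb E}
\newcommand{\Ds}{\mathcal D}
\newcommand{\Ns}{\mathcal N}
\newcommand{\Ms}{\mathcal M}

\begin{document}
\begin{frontmatter}

\title{An exact minimax approach to update-resilient Kalman filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Minimax estimation; Sensor uncertainty; Relative entropy; Least favorable model.
\end{keyword}

\begin{abstract}
We study state estimation when the dynamics are known and the conditional density of each observation lies in a Kullback-Leibler ball. The update-resilient Kalman filter of Yi and Zorzi solves a relaxed one-step version of this problem. We solve the problem itself: for every time instant we find the unique estimator with the smallest worst-case error over all admissible sequences of observation models, together with an exact least favorable model. For every tolerance, the minimax error converges if and only if the system is detectable. Time-invariant filters of order $O(\log(1/\epsilon))$ come within $\epsilon$ of the limit, while the order needed to attain it is not bounded in terms of the state dimension. An example shows that the error of the update-resilient Kalman filter can exceed the minimax error by an arbitrary factor.
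\end{abstract}

\end{frontmatter}

\section{Introduction}
Minimax games are a standard way of protecting a state estimator against modeling errors. A hostile player picks a model from an ambiguity set around the nominal one, and the estimator is designed for the worst choice. The set may carry a single budget for the whole horizon, measured by the Kullback-Leibler (KL) divergence \cite{HS,LN04} or by a Wasserstein-type distance \cite{Kargin,Acciaio}. It may instead carry one budget per time step \cite{LN13,Abadeh}, so that the mismatch cannot be concentrated at a few instants.

Yi and Zorzi \cite{YZ} took the second option for systems whose dynamics are trusted and whose sensors are not. They ask for the estimator that minimizes the largest filtering error over all models whose observation densities lie in prescribed KL balls \cite[Problem 1]{YZ}. Their main result \cite[Theorem 3]{YZ} is the update-resilient Kalman filter (U-RKF). Following \cite{LN13}, it is derived from a game that differs from the stated problem in two respects. First, only the joint density of state and observation is normalized, so the hostile player also alters the law of the state. Second, that player is myopic: the earlier perturbations are frozen at values chosen to increase the earlier errors. The least favorable model in \cite[Theorem 4]{YZ} is an approximation for small process noise, and convergence is proved for observable systems and tolerances below a threshold \cite[Theorem 5]{YZ}.

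Each simplification has been avoided in other settings. For a single observation, the game with a fixed prior and an uncertain channel was solved by Guo and Levy \cite{GL}; see also \cite{SRC} and the end of \cite[Section II]{LN13}. Repeating that solution at every step is not enough, because the resulting filter can be unstable (Section \ref{sec_rep}). Over a horizon, one budget per step has been treated exactly for cumulative quadratic costs with mutually independent noises \cite{Taskesen,Fochesato}. There the sensor error cannot depend on the state, and this dependence is precisely what the hostile player exploits here.

In this paper we remove both simplifications. For each time $T$ we construct the unique minimax estimator of $x_T$ among all functions of the data, against a player who chooses all the observation densities up to $T$. It is produced by a Kalman-like recursion whose gain is computed from a \emph{deflated} prior covariance. The least favorable model is exact, has order $2n$, and leaves the state process untouched. If the state matrix is invertible, the worst-case error is strictly smaller than that of U-RKF at every time and for every tolerance. Convergence requires only detectability. The price is that the gains depend on $T$ and come from a convex program rather than from a scalar equation. Some price is unavoidable: already with two states, no fixed order suffices for a linear time-invariant filter to be optimal in steady state.

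Section \ref{sec_2} states the problem, and Section \ref{sec_3} solves it. Section \ref{sec_4} treats the steady state. Section \ref{sec_5} contains two examples, and Section \ref{sec_6} concludes.

\emph{Notation}: Inequalities between symmetric matrices refer to the semidefinite order, and $\|e\|_W^2=e^\top We$. The density of $\Ns(0,X)$ is $\varphi_X$. The KL divergence of $\varphi_X$ from $\varphi_Y$ is
\[
\delta(X,Y)=\tfrac12\left(\tr(Y^{-1}X-I)-\ln\det(Y^{-1}X)\right).
\]
We write $Y_t=\{y_0\ldots y_t\}$, with $Y_{-1}$ empty.

\section{Problem formulation}\label{sec_2}
The state $x_t\in\mathbb R^n$ obeys the known model
\begin{equation}\label{state}
x_{t+1}=Ax_t+w_t,\qquad w_t\sim\Ns(0,Q),\qquad x_0\sim\Ns(\hat x_0,P_0).
\end{equation}
The nominal density of the observation $y_t\in\mathbb R^m$ is $\psi(y_t|x_t)=\varphi_R(y_t-Cx_t)$. We assume $Q,R,P_0>0$ and $C\neq0$, and we put $G=C^\top R^{-1}C$. The actual joint density of states and observations is
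\begin{equation}\label{joint}
\varphi_{P_0}(x_0-\hat x_0)\prod_t\varphi_Q(x_{t+1}-Ax_t)\,\tilde\psi_t(y_t|x_t,Y_{t-1}),
\end{equation}
where each $\tilde\psi_t$ is an arbitrary probability density in $y_t$. Like the maximizer in \cite{YZ}, it may depend on the past observations. Expectation under (\ref{joint}) is denoted by $\tilde\Es$. Observe that $w_t$ is independent of $(x_0\ldots x_t,Y_t)$. Given tolerances $c_t>0$, the ambiguity set $\Ms$ consists of the sequences $\tilde\psi=(\tilde\psi_t)$ such that
\begin{equation}\label{ball}
\tilde\Es\left[\ln(\tilde\psi_t/\psi)\,\middle|\,Y_{t-1}\right]\le c_t\quad\text{almost surely, for every }t .
\end{equation}

\begin{prob}\label{pb}
For each $T\ge0$, find a measurable function $g$ attaining
\[
v_T:=\inf_g\sup_{\tilde\psi\in\Ms}J_T(\tilde\psi,g),\qquad J_T(\tilde\psi,g):=\tilde\Es\|x_T-g(Y_T)\|^2 .
\]
\end{prob}

The criterion concerns each instant separately. Thus $v_T$ is a guarantee on the error at time $T$, which a bound on the time-averaged error would not provide.

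\textbf{The game solved by U-RKF.} This filter has the form
\begin{equation}\label{filter}
\hat x_{t|t}=\hat x_t+L_t(y_t-C\hat x_t),\qquad \hat x_{t+1}=A\hat x_{t|t},
\end{equation}
with gains $L^\circ_t=P^\circ_tC^\top(CP^\circ_tC^\top+R)^{-1}$. Here $P^\circ_0=P_0$ and
\begin{equation}\label{urkf}
\begin{aligned}
&N^\circ_t=((P^\circ_t)^{-1}+G)^{-1}, &\quad& V^\circ_t=((N^\circ_t)^{-1}-\theta^\circ_tI)^{-1},\\
&\delta(V^\circ_t,N^\circ_t)=c_t, && P^\circ_{t+1}=AV^\circ_tA^\top+Q,
\end{aligned}
\end{equation}
where the third equation determines $\theta_t^\circ>0$ \cite[Theorem 3]{YZ}. Under the maximizer of the game in \cite{YZ}, the covariance of $x_t$ given $Y_{t-1}$ changes from $P^\circ_t$ to $P^\circ_t+V^\circ_t-N^\circ_t>P^\circ_t$. No conditional density of $y_t$ can have this effect, so that maximizer does not define a model in $\Ms$.

We will use the entropy inequality $\Es_{\tilde\mu}f\le\Ds(\tilde\mu,\mu)+\ln\Es_\mu e^f$, valid for probability measures $\tilde\mu,\mu$ and measurable $f\geq 0$, where $\Ds$ is the KL divergence \cite{DE}. Let $\varepsilon_t=y_t-Cx_t$. Applying it conditionally on $(x_t,Y_{t-1})$ with $f=\frac s2\|\varepsilon_t\|^2_{R^{-1}}$, and then averaging, gives
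\begin{equation}\label{mom}
\tilde\Es\|\varepsilon_t\|_{R^{-1}}^2\le\frac{2c_t-m\ln(1-s)}{s},\qquad 0<s<1 .
\end{equation}

\section{Exact update-resilient Kalman filter}\label{sec_3}
We begin with a family of updates. For $P>0$ and $0\le\Pi\le P$, define
\begin{equation}\label{family}
\begin{aligned}
&S=C\Pi C^\top+R,\qquad L=\Pi C^\top S^{-1},\qquad V=P-LSL^\top,\\
&H=C\Pi P^{-1},\qquad O=S-HPH^\top .
\end{aligned}
\end{equation}
Since $\Pi P^{-1}\Pi\le\Pi$, we have $O\ge R$. Let $\xi\sim\Ns(0,P)$, and let $\nu$ have conditional density $\psi^\star(\nu|\xi)=\varphi_O(\nu-H\xi)$. Then $\nu$ has covariance $S$ and $\Es[\xi\nu^\top]=\Pi C^\top$. Hence
\begin{equation}\label{indep}
\xi-L\nu\sim\Ns(0,V)\ \text{ is independent of }\nu,\qquad 0<V\le P .
\end{equation}
The divergence of $\psi^\star$ from the nominal density is
\[
d:=\Es\ln(\psi^\star/\psi)=\tfrac12\tr\left(R^{-1}(H-C)P(H-C)^\top\right)+\delta(O,R).
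\]
All these quantities are continuous in $(P,\Pi)$. The choice $\Pi=P$ gives the Kalman update, with $d=0$. The choice $\Pi=0$ gives an uninformative observation, with $L=0$ and $d=\frac12\tr(GP)$.

The next two lemmas select $\Pi$ for a single update with loss $\|\cdot\|_W^2$. They yield the saddle point of the static game of \cite{GL}, for which we claim no novelty. What the dynamic problem needs is inequality (\ref{key}), which controls the error when the actual prior is \emph{not} the one used in the design.

\begin{lem}\label{lem1}
Let $P,W>0$ and $0\le\theta<\infty$. There is a unique $N>0$ such that $N^{-1}>\theta W$, $N^{-1}>G$ and
\begin{equation}\label{eqN}
(N^{-1}-\theta W)^{-1}+(N^{-1}-G)^{-1}-N=P .
\end{equation}
It is continuous in $(P,W,\theta)$. The matrix $\Pi:=(N^{-1}-G)^{-1}$ equals $P$ if $\theta=0$, and satisfies $0<\Pi<P$ if $\theta>0$. For this $\Pi$, the matrices in (\ref{family}) satisfy
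\begin{equation}\label{VL}
V=(N^{-1}-\theta W)^{-1},\qquad L=NC^\top R^{-1}.
\end{equation}
\end{lem}
\begin{pf}
On the open convex set $\{\Lambda:\Lambda>\theta W,\ \Lambda>G\}$ consider
\[
\phi(\Lambda)=\tr(P\Lambda)-\ln\det(\Lambda-\theta W)-\ln\det(\Lambda-G)+\ln\det\Lambda .
\]
Equation (\ref{eqN}) says that $\Lambda=N^{-1}$ is a stationary point of $\phi$. Let $B$ be either $\theta W$ or $G$. The second derivative of $-\ln\det(\Lambda-B)$ in a symmetric direction $E$ is $\tr(XEXE)$, with $X=(\Lambda-B)^{-1}\ge\Lambda^{-1}$. This expression is nondecreasing in $X\ge0$. So the second derivative of $\phi$ is at least $\tr(\Lambda^{-1}E\Lambda^{-1}E)$, which is positive for $E\ne0$.

For both choices of $B$ we have $\det\Lambda\ge\det(\Lambda-B)$, and therefore, again for both choices, $\phi(\Lambda)\ge\tr(P\Lambda)-\ln\det(\Lambda-B)$. Thus the sublevel sets of $\phi$ are compact, and $\phi$ has exactly one stationary point. The implicit function theorem gives its continuity.

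The matrix inversion lemma gives $\Pi-N=LSL^\top$ and $L=NC^\top R^{-1}$. Together with (\ref{eqN}), this proves (\ref{VL}). Finally, $P-\Pi=V-N$ is zero for $\theta=0$ and positive definite for $\theta>0$.\qed
\end{pf}

For $0<\theta<\infty$ we define
\[
M=\theta^{-1}(\Pi^{-1}-P^{-1})>0 .
\]
For $\theta=\infty$ we set $\Pi=0$ and $M=W$.

\begin{lem}\label{lem2}
Let $P,W>0$ and $c>0$. There is a unique $\theta\in(0,\infty]$ for which $d=\min\{c,\frac12\tr(GP)\}$, and the corresponding $\Pi$ and $M$ are continuous in $(P,W)$. Moreover, let $(\xi,z,\nu)$ be any random vectors such that $X=\Es[\xi\xi^\top]$ is finite and the conditional density $\tilde\psi(\nu|\xi,z)$ satisfies $\Es\ln(\tilde\psi(\nu|\xi,z)/\psi(\nu|\xi))\le c$. Then
\begin{equation}\label{key}
\Es\|\xi-L\nu\|_W^2\le\tr(WV)+\tr(M(X-P)).
\end{equation}
\end{lem}
\begin{pf}
First let $0<\theta<\infty$ be arbitrary, and put $e=\xi-L\nu$. Applying (\ref{indep}) to the pairs $(P,\Pi)$ and $(\Pi,\Pi)$ gives
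\[
\varphi_P(\xi)\psi^\star(\nu|\xi)=\varphi_V(e)\varphi_S(\nu),\qquad
\varphi_\Pi(\xi)\psi(\nu|\xi)=\varphi_N(e)\varphi_S(\nu).
\]
Dividing these identities, we obtain
\begin{equation}\label{dform}
d=\delta(V,N)-\delta(P,\Pi).
\end{equation}
We also see that $2\ln(\psi^\star/\psi)$ and $\theta(\|e\|_W^2-\xi^\top M\xi)$ differ by a constant. The constant is found by averaging under $\varphi_P\psi^\star$, which gives the pointwise identity
\[
\|e\|_W^2=\tr(WV)+\xi^\top M\xi-\tr(MP)+\frac2\theta\left(\ln\frac{\psi^\star}{\psi}-d\right).
\]
Take any $(\xi,z,\nu)$ for which $X$ and $\Ds(\tilde\psi,\psi):=\Es\ln(\tilde\psi/\psi)$ are finite. As in (\ref{mom}), $\nu$ has finite second moments. We may therefore take expectations:
\begin{equation}\label{ident}
\Es\|e\|_W^2=\tr(WV)+\tr(M(X-P))+\frac2\theta\left(\Ds(\tilde\psi,\psi)-d-\Ds(\tilde\psi,\psi^\star)\right).
\end{equation}

Next we show that $d$ is strictly increasing in $\theta$. Let $0<\theta_1<\theta_2<\infty$, and let $\{i,j\}=\{1,2\}$. Apply (\ref{ident}) for $\theta_i$ to the law $\varphi_P\psi_j^\star$. By (\ref{indep}), the left-hand side is at least $\tr(WV_j)$. Adding the two resulting inequalities yields
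\[
(\theta_1^{-1}-\theta_2^{-1})(d_2-d_1)\ge\theta_1^{-1}\Ds(\psi_2^\star,\psi_1^\star)+\theta_2^{-1}\Ds(\psi_1^\star,\psi_2^\star).
\]
If the right-hand side vanished, the two laws would coincide and would have the same $V$ and $L$. By (\ref{VL}), $(V^{-1}+\theta_iW)L=C^\top R^{-1}$ would then hold for $i=1,2$. This forces $L=0$ and $C=0$, which is excluded. Hence $d_2>d_1$.

As $\theta\to\infty$, the bound $N<(\theta W)^{-1}$ gives $\Pi\to0$, $V\to P$ and
\[
M=W+\theta^{-1}(V^{-1}-P^{-1}-G)\to W,
\]
locally uniformly in $(P,W)$. Thus $\Pi$ and $d$ are jointly continuous in $(P,W,\theta)$ for $\theta\in[0,\infty]$, and so is $M$ for $\theta\in(0,\infty]$. Since $d$ increases from $0$ to $\frac12\tr(GP)>0$, the required $\theta$ exists and is unique. It is continuous in $(P,W)$, because $[0,\infty]$ is compact and every limit point of solutions solves the limiting equation.

If this $\theta$ is finite, then $d=c$ and (\ref{key}) follows from (\ref{ident}). If $\theta=\infty$, then $L=0$, $V=P$ and $M=W$, so (\ref{key}) holds with equality.\qed
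\end{pf}

Inequality (\ref{key}) says that an excess in the prior error costs at most its $M$-weighted trace. The preceding update should therefore be designed for the weight $A^\top MA$. Since $M$ itself depends on the outcome of that update, the weights and the covariances have to be found together.

\begin{thm}\label{main}
Let $T\ge0$ and $c_0,\ldots,c_T>0$ be arbitrary. There exist matrices $0\le\Pi_t\le P_t$, $t=0\ldots T$, where $L_t,V_t,H_t,O_t$ are given by (\ref{family}) and
\begin{equation}\label{pred}
P_{t+1}=AV_tA^\top+Q,
\end{equation}
with the following properties. Let $g^\star(Y_T)=\hat x_{T|T}$ be computed by (\ref{filter}). Let $\tilde\psi^\star$ be the observation model
\begin{equation}\label{lfm}
y_t=C\hat x_t+H_t(x_t-\hat x_t)+O_t^{1/2}\upsilon_t,\qquad t\le T,
\end{equation}
taken equal to the nominal one after $T$, where $\upsilon_t$ is standard white Gaussian noise independent of the state process. Then $\tilde\psi^\star\in\Ms$, and
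\begin{equation}\label{saddle}
J_T(\tilde\psi,g^\star)\le\tr V_T\le J_T(\tilde\psi^\star,g)
\end{equation}
for all $\tilde\psi\in\Ms$ and all measurable $g$. Thus $v_T=\tr V_T$. Up to Lebesgue null sets, $g^\star$ is the only solution of Problem \ref{pb}.

If $A$ is invertible, one can take $\Pi_t$ and $M_t$ to be the matrices of Lemma \ref{lem2} for $(P_t,W_t,c_t)$, where
\begin{equation}\label{back}
W_T=I,\qquad W_{t-1}=A^\top M_tA .
\end{equation}
\end{thm}
\begin{pf}
\emph{Construction.} Let $\Sigma_0=P_0$ and $\Sigma_{t+1}=A\Sigma_tA^\top+Q$. Let $\mathcal K$ be the compact convex set of tuples $(P_1\ldots P_T)$ with $Q\le P_t\le\Sigma_t$. Fix $\eta\in(0,1]$, or take $\eta=0$ if $A$ is invertible.

Given a point of $\mathcal K$, set $W_T=I$. For $t=T\ldots0$, obtain $\Pi_t,V_t,M_t$ from Lemma \ref{lem2} applied to $(P_t,W_t,c_t)$, and set $W_{t-1}=A^\top M_tA+\eta I>0$. Map the given point to $(AV_tA^\top+Q)_{t=0}^{T-1}$. This map is continuous by Lemma \ref{lem2}. It sends $\mathcal K$ into itself because $0<V_t\le P_t\le\Sigma_t$. By Brouwer's theorem it has a fixed point, and there (\ref{pred}) holds.

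If $A$ is singular, we let $\eta\to0$. Inequality (\ref{key}) with $\xi=0$ and $\tilde\psi=\psi$, and the definition of $W_{t-1}$, give respectively
\begin{equation}\label{decay}
\begin{aligned}
\tr(M_tP_t)&\le\tr(W_tV_t), && t\geq 0,\\
\tr(W_{t-1}V_{t-1})&=\tr(M_t(P_t-Q))+\eta\tr V_{t-1}, && t\geq 1.
\end{aligned}
\end{equation}
Hence $\tr(M_tP_t)\le\sum_{s=0}^T\tr\Sigma_s$. Since $P_0$ is fixed and $P_t\ge Q$ for $t\ge1$, the $M_t$ are bounded uniformly in $\eta$. Along a subsequence, all of $P_t,\Pi_t,M_t$ converge, and so do $W_t$, $d_t$ and the matrices in (\ref{family}).

In either case we have obtained $0\le\Pi_t\le P_t$ and $W_t,M_t\ge0$ satisfying (\ref{pred}), (\ref{back}), $d_t\le c_t$, inequality (\ref{key}) with tolerance $c_t$, and (\ref{decay}) with $\eta=0$.

\emph{Upper bound.} Fix $\tilde\psi\in\Ms$ and $0\le s\le T$. Start (\ref{filter}) at time $s$ from any square integrable $\hat x_s$ that is a function of $Y_{s-1}$. Let $X_t$ and $E_t$ be the second moment matrices of $x_t-\hat x_t$ and $x_t-\hat x_{t|t}$ under $\tilde\psi$. They are finite by (\ref{mom}). Apply (\ref{key}) with $\xi=x_t-\hat x_t$, $z=Y_{t-1}$ and $\nu=y_t-C\hat x_t$, which is allowed by (\ref{ball}):
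\[
\tr(W_t(E_t-V_t))\le\tr(M_t(X_t-P_t)).
\]
For $t>s$, independence of $w_{t-1}$ from $(x_{t-1},Y_{t-1})$ gives $X_t=AE_{t-1}A^\top+Q$. By (\ref{pred}) and (\ref{back}), the right-hand side above then equals $\tr(W_{t-1}(E_{t-1}-V_{t-1}))$. Chaining these inequalities, we get
\begin{equation}\label{chain}
\tilde\Es\|x_T-\hat x_{T|T}\|^2\le\tr V_T+\tr(M_s(X_s-P_s)).
\end{equation}
For $s=0$ and the prior mean $\hat x_0$ we have $X_0=P_0$. This is the first inequality in (\ref{saddle}).

\emph{Lower bound.} Under (\ref{lfm}), we claim that $x_t-\hat x_t\sim\Ns(0,P_t)$ is independent of $Y_{t-1}$. This is true for $t=0$. If it is true at time $t$, then the left-hand side of (\ref{ball}) equals $d_t\le c_t$. Moreover, by (\ref{indep}), $x_t-\hat x_{t|t}\sim\Ns(0,V_t)$ is independent of $Y_t$. The claim at time $t+1$ follows from (\ref{state}) and (\ref{pred}). Therefore $\tilde\psi^\star\in\Ms$, and
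\[
J_T(\tilde\psi^\star,g)=\tr V_T+\tilde\Es\|g(Y_T)-g^\star(Y_T)\|^2 .
\]
This is the second inequality in (\ref{saddle}). It also gives uniqueness, because $Y_T$ has an everywhere positive density under (\ref{lfm}).\qed
\end{pf}

For invertible $A$, the solution can be compared directly with (\ref{urkf}). If $c_t\ge\frac12\tr(GP_t)$, the hostile player can make $y_t$ uninformative, and $L_t=0$. Otherwise $L_t$ is the Kalman gain for the covariance $\Pi_t<P_t$, and
\[
\begin{aligned}
&N_t=(\Pi_t^{-1}+G)^{-1}, &\quad& V_t=(N_t^{-1}-\theta_tW_t)^{-1},\\
&\delta(V_t,N_t)=c_t+\delta(P_t,\Pi_t), && \Pi_t+V_t-N_t=P_t .
\end{aligned}
\]
The last equation keeps the law of the state unchanged. U-RKF results from replacing it by $\Pi_t=P_t$ and replacing (\ref{back}) by $W_t=I$.

The least favorable model (\ref{state}), (\ref{filter}), (\ref{lfm}) has state $(x_t,\hat x_t)$ and is exact for every $Q>0$. The upper bound uses only the average of (\ref{ball}), and $z$ may include past states. So Theorem \ref{main} remains true if (\ref{ball}) is imposed only in mean and $\tilde\psi_t$ may depend on $x_0\ldots x_t$.

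If $n=1$ and $A\ne0$, the weight $W_t$ can be absorbed into $\theta_t$. One forward recursion is then minimax at all times. In general the gains depend on $T$, but no fixed point search is needed to find them. As in \cite{Abadeh,Taskesen}, they can be read from a convex program in the covariances.

\begin{cor}\label{cor}
Consider variables $V_t'\ge0$, $S_t'$ symmetric and $Z_t\in\mathbb R^{n\times m}$, for $t=0\ldots T$. Put $P'_0=P_0$ and $P'_{t+1}=AV'_tA^\top+Q$. Then $v_T$ is the maximum of $\tr V'_T$ subject to the convex constraints
\begin{align}
&\begin{bmatrix}P'_t-V'_t&Z_t\\ Z_t^\top&S'_t\end{bmatrix}\ge0,\qquad O'_t:=S'_t-Z_t^\top(P'_t)^{-1}Z_t>0,\label{lmi}\\
&\tr\left(R^{-1}(S'_t-CZ_t-Z_t^\top C^\top+CP'_tC^\top)\right)-\ln\det(R^{-1}O'_t)\le m+2c_t .\label{klc}
\end{align}
For every maximizer, (\ref{filter}) with the gains $L'_t=Z_t(S'_t)^{-1}$ returns $g^\star(Y_T)$ at time $T$.
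\end{cor}
\begin{pf}
The constraints are convex because the Schur complement $O_t'$ is matrix concave, while $\ln\det$ is concave and increasing. Constraint (\ref{klc}) says that a centered Gaussian pair $(\xi,\nu)$ with covariance blocks $P'_t,Z_t,S'_t$ has conditional divergence at most $c_t$. So $(V'_t,Z_t,S'_t)=(V_t,\Pi_tC^\top,S_t)$ is feasible, with value $v_T$.

For any feasible point, apply (\ref{key}) to this Gaussian pair. By (\ref{lmi}), the covariance of $\xi-L_t\nu$ is at least $V'_t+\Delta_t$, where $\Delta_t=(L_t-L'_t)S'_t(L_t-L'_t)^\top$. Hence
\[
\tr(W_t(V'_t-V_t))+\tr(W_t\Delta_t)\le\tr(M_t(P'_t-P_t)).
\]
Chaining as for (\ref{chain}) gives $\tr V'_T+\sum_t\tr(W_t\Delta_t)\le v_T$. So the maximum is $v_T$, and every maximizer satisfies $W_t(L_t-L'_t)=0$.

Taking $\tilde\psi=\psi$ and a deterministic $\xi$ of growing length in (\ref{key}) shows that $(I-L_tC)^\top W_t(I-L_tC)\le M_t$. The difference $u_t=\hat x_{t|t}-\hat x'_{t|t}$ between the two recursions obeys
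\[
u_t=(I-L_tC)Au_{t-1}+(L_t-L'_t)(y_t-C\hat x'_t),\qquad u_{-1}=0 .
\]
By (\ref{back}) and induction, $\|u_t\|_{W_t}=0$ for all $t$. Since $W_T=I$, we get $u_T=0$.\qed
\end{pf}

By (\ref{saddle}), no estimator has a smaller worst-case error than $g^\star$. For invertible $A$, U-RKF is never tied with it.

\begin{prop}\label{strict}
Let $A$ be invertible, and let $g^\circ$ be the U-RKF estimate of $x_T$. Then $\sup_{\tilde\psi\in\Ms}J_T(\tilde\psi,g^\circ)>v_T$ for every $T$ and all positive tolerances.
\end{prop}
\begin{pf}
Otherwise the affine functions $g^\circ$ and $g^\star$ coincide, by uniqueness. In (\ref{filter}), the coefficient of $y_t$ in $\hat x_{T|T}$ is
\[
(I-L_TC)A\cdots(I-L_{t+1}C)A\,L_t .
\]
Each matrix $I-L_t^\circ C=N^\circ_t(P^\circ_t)^{-1}$ is invertible. Backward induction therefore gives $L_t=L^\circ_t$ for all $t$. At $t=0$, the definitions of the two gains give
\[
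(I-L_0C)\Pi_0C^\top=L_0R=(I-L_0C)P_0C^\top .
\]
Thus $(P_0-\Pi_0)C^\top=0$. This is impossible, because $\Pi_0<P_0$ and $C\ne0$.\qed
\end{pf}

\section{Filter stability}\label{sec_4}
From now on the tolerance is constant, $c_t=c$. We show that the matrices $M_t$ decay geometrically as $t$ moves back from $T$. Consequently the remote past can be handled by any stable observer, and the gains can be computed once, off line.

\begin{thm}\label{stab}
Let $c>0$ be arbitrary. The sequence $v_T$ is bounded if and only if $(A,C)$ is detectable. In that case there are constants $\gamma_0$, $\gamma_1$ and $\rho\in(0,1)$, with $\gamma_0$ independent of $c$, such that:
\begin{enumerate}
\item[(i)] $v_T\le\gamma_0(1+c)$ for all $T$;
\item[(ii)] $v_T$ has a limit $v_\infty$, and $|v_T-v_\infty|\le\gamma_1\rho^T$;
\item[(iii)] for each $k\geq 0$ there is a stable linear time-invariant filter of order at most $n+mk$, operating from time $k$ on, whose mean square error is at most $v_\infty+2\gamma_1\rho^k$ at every $t\ge k$ and under every model in $\Ms$.
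\end{enumerate}
\end{thm}
\begin{pf}
Suppose that $(A,C)$ is detectable, and choose $F$ such that $A-FC$ is stable. Consider the observer
\[
\check x_{t+1}=A\check x_t+F(y_t-C\check x_t),\qquad\check x_0=\hat x_0 .
\]
Its error has transition matrix $A-FC$ and input $w_t-F\varepsilon_t$. By Minkowski's inequality and (\ref{mom}) with $s=1/2$, there is $\gamma_0$, independent of $c$, such that
\[
\tilde\Es\|x_t-\check x_t\|^2\le\beta:=\gamma_0(1+c)
\]
for all $t$ and all $\tilde\psi\in\Ms$. Under the least favorable model for horizon $T$, $\hat x_t$ is the conditional mean of $x_t$ given $Y_{t-1}$. Hence $\tr V_t\le\tr P_t\le\beta$ for all $t\le T$. This proves (i).

Choose $\alpha\in(0,\beta)$ with $Q\ge\alpha I$ and $P_0\ge\alpha I$, and let $\rho=1-\alpha/\beta$. Since $P_t\le\beta I$, we have $P_t-Q\le\rho P_t$. Then (\ref{decay}) with $\eta=0$ gives
\[
\tr(M_{t-1}P_{t-1})\le\rho\,\tr(M_tP_t),\qquad\tr(M_TP_T)\le\beta .
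\]
Since $P_t\ge\alpha I$, it follows that $M_{T-k}\le(\beta/\alpha)\rho^kI$ for $0\le k\le T$.

Now let $t\ge k$. Start (\ref{filter}) at time $t-k$ from $\check x_{t-k}$, and process $y_{t-k}\ldots y_t$ with the gains $L_{T-k}\ldots L_T$ designed for horizon $T$. Because the tolerance is constant, the proof of (\ref{chain}) applies to this shifted interval. Under every model in $\Ms$, the mean square error at time $t$ is therefore at most
\begin{equation}\label{window}
v_T+\gamma_1\rho^k,\qquad\gamma_1:=\beta^2/\alpha .
\end{equation}
In particular, $v_t\le v_T+\gamma_1\rho^{\min\{t,T\}}$ for all $t$ and $T$. Exchanging $t$ and $T$ shows that the sequence is Cauchy and proves (ii).

For (iii), take $T=k$ in (\ref{window}) and use (ii). The estimate is a fixed linear function of $y_t$ and of the state $(\check x_{t-k},y_{t-k}\ldots y_{t-1})$. This state is updated by a shift register followed by the stable observer.

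Conversely, suppose that $v_T\le\beta$ for all $T$ and some $\beta$. The nominal model belongs to $\Ms$, so the posterior covariances $\bar N_t$ of the standard Kalman filter satisfy $\bar N_t\le\beta I$. As $Q>0$, there is $\zeta>0$ such that $\bar P_{t+1}:=A\bar N_tA^\top+Q\ge(1+\zeta)A\bar N_tA^\top$ for all $t$. Equivalently, $A^\top\bar P_{t+1}^{-1}A\le\bar N_t^{-1}/(1+\zeta)$. If $(A,C)$ were not detectable, there would be a complex vector $u\ne0$ with $Au=\lambda u$, $|\lambda|\ge1$ and $Cu=0$. Then
\[
u^*\bar N_{t+1}^{-1}u=u^*\bar P_{t+1}^{-1}u\le u^*\bar N_t^{-1}u/(1+\zeta).
\]
So $u^*\bar N_t^{-1}u\to0$, which contradicts $\bar N_t\le\beta I$.\qed
\end{pf}

One may ask whether the window in (iii) can be replaced by a constant gain in (\ref{filter}), or at least by a filter whose order depends only on $n$ and $m$. It cannot. The proof uses the equioscillation idea of worst-case estimation under bounded noise \cite{MR,Voulgaris}.

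\begin{prop}\label{order}
For every integer $q\ge1$ there is an observable model with $n=2$, $m=1$, $Q=P_0=I$, $R=1$ and $\hat x_0=0$ for which the following holds when $c$ is large enough. If a linear time-invariant filter $g_t=\sum_{k=0}^tK_ky_{t-k}$ satisfies
\begin{equation}\label{att}
\limsup_{t\to\infty}\ \sup_{\tilde\psi\in\Ms}J_t(\tilde\psi,g_t)\le v_\infty,
\end{equation}
then its order is at least $q$.
\end{prop}
\begin{pf}
Let $\tau>1$ solve $\tau e^\tau=1+e^\tau$. Consider the two-dimensional space of sequences $s_k=(a+bk)e^{-\tau k/q}$, $k\ge0$, with coordinates $[\,s_0\ s_q\,]^\top$. The left shift acts invertibly on this space, with double eigenvalue $e^{-\tau/q}$. Let $A^{-1}$ be its matrix, let $C=[\,1\ 0\,]$, and put $h_k=CA^{-k}$. The row $h_k$ evaluates a sequence at $k$. Thus $h_0=[\,1\ 0\,]$ and $h_q=[\,0\ 1\,]$, so $(A,C)$ is observable. Also $A^{-k}\to0$.

Let $f(s)=(1-\tau e^\tau s)e^{-\tau s}$. Then $f(0)=1$, $f(1)=-1$, $f(\infty)=0$ and $f'(s)=\tau^2e^{\tau(1-s)}(s-1)$. For $u=[\,1\ {-1}\,]^\top$ we have $h_ku=f(k/q)$. Hence there is $\mu>0$ such that
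\begin{equation}\label{margin}
|h_0u|=|h_qu|=1,\qquad|h_ku|\le1-\mu\quad\text{for }k\notin\{0,q\}.
\end{equation}
Below, $o(1)$ refers to $c\to\infty$ and is uniform over the filters satisfying (\ref{att}).

The estimator $[\,y_t\ y_{t-q}\,]^\top$ has error $[\,-\varepsilon_t\ \ C(A^{-q}x_t-x_{t-q})-\varepsilon_{t-q}\,]^\top$. The covariance of $A^{-q}x_t-x_{t-q}$ depends neither on $c$ nor on $t$. By (\ref{mom}) with $s=1-1/c$, we have $\tilde\Es\,\varepsilon_t^2\le2c(1+o(1))$. Therefore $v_\infty\le4c(1+o(1))$.

Let a filter satisfy (\ref{att}), and put $r_k=u^\top K_k$. Adding the bias $\sqrt{2c}\,\mathrm{sign}(r_k)$ to the nominal observation $y_{t-k}$, for $k=0\ldots t$, gives a model in $\Ms$. Under it, $u^\top(x_t-g_t)$ has mean $-\sqrt{2c}\sum_{k\le t}|r_k|$. Since $\|u\|^2=2$, letting $t\to\infty$ gives
\begin{equation}\label{l1}
\sum_{k\ge0}|r_k|\le\sqrt{v_\infty/c}\le2+o(1).
\end{equation}
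Under the nominal model, the coefficient of $x_0$ in $x_t-g_t$ is $(I-\sum_{k\le t}K_kh_k)A^t$. It is bounded in $t$ by (\ref{att}). As $A^{-t}\to0$, we get $\sum_kK_kh_k=I$, and so
\begin{equation}\label{unb}
\sum_{k\ge0}r_kh_k=u^\top .
\end{equation}
Multiplying by $u$ and using (\ref{margin}), we find $2\le\sum_k|r_k|-\mu\sum_{k\ne0,q}|r_k|$. By (\ref{l1}), $\sum_{k\ne0,q}|r_k|=o(1)$. The second entry of (\ref{unb}) then gives $r_q=-1+o(1)$.

Thus the Hankel matrix $[r_{i+j-1}]_{i,j=1}^q$ tends to the matrix with $-1$ on the antidiagonal and zeros elsewhere. It is nonsingular for large $c$, and its rank does not exceed the order of the filter.\qed
\end{pf}

\section{Numerical examples}\label{sec_5}
Both examples are solved in closed form. The first measures the loss incurred by U-RKF, and the second shows why the weights (\ref{back}) are needed.

\subsection{Comparison with U-RKF}
Fix any $c>0$, and let $\kappa>1$ solve $\kappa-1-\ln\kappa=2c$. Take $n=m=1$, $C=R=1$ and $A=a$ with $\kappa^{-1}<a^2<1$. Let $P_0=\sigma\le2c$ and $Q=(1-a^2)\sigma$. Theorem \ref{main} gives $\Pi_t=0$ and $P_t=V_t=\sigma$. Hence $v_T=\sigma$ for all $T$.

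For U-RKF, (\ref{urkf}) gives $V^\circ_t=\kappa P^\circ_t/(1+P^\circ_t)$. It follows that
\[
1/P^\circ_{t+1}\le(1+1/P^\circ_t)/(a^2\kappa),
\]
so $\liminf P^\circ_t\ge a^2\kappa-1$ and $\liminf L^\circ_t\ge1-1/(a^2\kappa)$. Under the nominal model, the last measurement noise alone contributes $(L_T^\circ)^2$ to the error. Therefore
\[
\liminf_{T\to\infty}\frac{\sup_{\tilde\psi\in\Ms}J_T(\tilde\psi,g^\circ)}{v_T}\ge\frac1\sigma\left(1-\frac1{a^2\kappa}\right)^2 .
\]
For every fixed tolerance, this tends to infinity as $\sigma\to0$. For instance, with $\kappa=2$ (so $c\approx0.153$), $a=0.95$ and $\sigma=10^{-3}$, the right-hand side exceeds $198$.

\subsection{Repeating the static solution}\label{sec_rep}
Suppose that Lemma \ref{lem2} is applied at every step with $W_t=I$. This corrects the normalization but keeps the hostile player myopic. Let $C=[\,1\ 0\,]$, $R=1$, $c=(4.3+\ln0.47)/2\approx1.77$ and
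\[
A=\frac16\begin{bmatrix}-3&4\\-6&8\end{bmatrix},\quad
Q=\frac1{180}\begin{bmatrix}1049&514\\514&344\end{bmatrix},\quad
P_0=\frac1{30}\begin{bmatrix}199&134\\134&154\end{bmatrix}.
\]
The matrix $A$ has eigenvalues $0$ and $5/6$, and $(A,C)$ is observable. With $P=P_0$ and $\theta=1$, equation (\ref{eqN}) is solved by
\[
N=\frac1{10}\begin{bmatrix}7&2\\2&7\end{bmatrix},\qquad
\Pi=\frac16\begin{bmatrix}14&4\\4&5\end{bmatrix},\qquad
V=\begin{bmatrix}5&4\\4&5\end{bmatrix}.
\]
Formula (\ref{dform}) gives $2d=(10-\ln20)-(5.7-\ln9.4)=2c$, so this is the update selected by Lemma \ref{lem2}. Moreover, $AVA^\top+Q=P_0$. The recursion is therefore stationary, with gain $L=[\,0.7\ \ 0.2\,]^\top$.

The matrix $A(I-LC)$ has the eigenvalue $21/20$. So the error of this filter grows exponentially even under the nominal model, although each update is minimax for its own step. By Theorem \ref{stab}, the estimator of Theorem \ref{main} has bounded error under every model in $\Ms$.

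\section{Conclusion}\label{sec_6}
We have solved the filtering problem with KL uncertainty in the observations without the two simplifications that lead to U-RKF. Requiring true conditional densities deflates the covariance used in the gain. Allowing the hostile player to plan ahead introduces weights that run backward in time. The resulting estimator is the unique minimax one, and its least favorable model is exact. Under detectability, its worst-case error converges exponentially for every tolerance. We have not determined whether the order $O(\log(1/\epsilon))$ of the time-invariant approximation is sharp for a fixed model.

\end{document}
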